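# INCOMPLETE PREFERENCES WITHOUT MONOTONICITY: UNIVERSALITY AND UNDECIDABILITY WITH THREE STATES

Claude

*Autonomous unpublished manuscript*

Nau showed that incomplete preferences over finitely many states and consequences agree with some probability/utility pair if, in addition to the usual mixture axioms, a comparison of constant lotteries given any event of positive lower probability carries over to all events. This paper determines what happens when the transfer is required only from a designated family of events. If the family contains the sure event, the preferences entailed by a finite rational basis are semialgebraic and decidable. If it omits the sure event and there are at least three states, no agreeing pair need exist, even when every other event is retained. In that case, with a bounded number of auxiliary consequences, finite bases generate exactly the effectively closed convex sets of utilities. Coherence is then $\Pi^0_1$-complete and entailment is $\Pi^0_2$-complete. These conclusions apply in particular to the textbook state-by-state form of the axiom. With two states, an agreeing pair always exists.

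**1. Introduction.** An analyst who elicits preferences obtains a finite list of comparisons and relies on axioms of rationality to supply the rest. Two questions arise at once: whether the list is coherent, and which further comparisons it entails. In the horse-lottery framework of Anscombe and Aumann [1], with neither completeness nor state-independence assumed, linear programming answers both. The difficulty lies in the axiom that is meant to separate probability from utility.

Several versions of that axiom are in use. They coincide for complete preferences, but not for incomplete ones:

1. *Monotonicity* requires an unconditional preference between constant lotteries to hold also in each state. This is the version in [1].
2. *Statewise independence* requires a preference between constant lotteries in one nonnull state to hold in every state. This is the version in the textbooks of Fishburn [7] and Kreps [11]. Duarte [6] has recently considered it for incomplete preferences, noting that it is weaker than state-independence of each representing utility.
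3. Axiom A6 of Nau [14] requires the same transfer from every event that is not potentially null. It yields at least one agreeing probability/utility pair, in parallel with the results of Seidenfeld, Schervish and Kadane [17] for strict preference. It does not yield a representation by pairs, and [14] leaves the shape of the representing set undescribed.
4. Stronger postulates, such as Nau's A6\* and the dominance axiom of Galaabaatar and Karni [8], do yield representations by sets of pairs. Related characterizations are given by Ok, Ortoleva and Riella [15] and by Zaffalon and Miranda [19].

The objective here is to find how far the hypotheses of Nau's theorems can be weakened. Axiom A6 has one instance for each event from which preferences are transferred, and every nonempty selection of instances will be considered. The selections fall into two classes. If the sure event is selected, the other instances are redundant, the representing set has an explicit formula, and both of the analyst's questions are decidable.

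The main result concerns all remaining selections, when there are at least three states. *Every* convex set of utilities that is cut out by an algorithmically generated list of linear inequalities is then the exact set of utilities left open by finitely many preferences, stated with the help of auxiliary consequences. Thus, removing a single instance of A6 destroys both the existence theorem and the possibility of testing coherence. By contrast, A6\* can be reduced to any one nonvacuous instance without loss.

The main result is analogous in form to the embedding theorems of Higman [9] for groups and Hochman [10] for symbolic systems, in which finite presentations with auxiliary symbols simulate enumerable ones. Undecidability for products of two matrices is well known [3], as is the encoding of Diophantine equations in matrix products [2], and Lemma 2 below adapts these ideas. The new step is to make the state-independence axiom carry out such a computation. This is delicate because the representing set contains all mixtures of its members, and a single agreeing pair would satisfy the axiom whatever the outcome of the computation.

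Section 2 sets out the axioms and bounds the complexity of the preferences they generate. Section 3 treats the cases in which a pair must exist, and Section 4 gives a small example in which none does. Section 5 states the main theorem, Section 6 deals with A6\*, and Section 7 comments on the results. The Appendix contains the proofs.

**2. Preferences generated by a finite basis.** The notation largely follows [14]. The states are $S=\{1,\dots,n\}$, $n\ge2$, and the consequences are $C=\{0,1,\dots,m\}$. A *lottery* $\mathbf X$ specifies a probability distribution $X(s,\cdot)$ on $C$ for each state, and it is *constant* if this distribution does not depend on $s$. The lottery $\mathbf H_c$ gives $c$ for certain. For an event $E\subseteq S$, the expression $E\mathbf X\succsim E\mathbf Y$ compares the lotteries that coincide with $\mathbf X$ and $\mathbf Y$ on $E$ and with $\mathbf H_0$ elsewhere. The following axioms are assumed throughout:

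A1 (*Quasi order*) The relation $\succsim$ is reflexive and transitive.

A2 (*Mixture-independence*) For $0<\alpha<1$, $\mathbf X\succsim\mathbf Y$ if and only if $\alpha\mathbf X+(1-\alpha)\mathbf Z\succsim\alpha\mathbf Y+(1-\alpha)\mathbf Z$.

A3 (*Continuity*) The graph of $\succsim$ is closed.

A4 (*Best and worst in each state*) $\{s\}\mathbf H_1\succsim\{s\}\mathbf H_c\succsim\{s\}\mathbf H_0$ for all $s$ and $c$.

A5 (*Nontriviality*) It is not the case that $\mathbf H_0\succsim\mathbf H_1$.

In [14], A4 is stated unconditionally and its statewise form is deduced from A6. The statewise form is assumed here so that the negative results cannot be attributed to its failure.

A normalized *state-dependent expected utility* (s.d.e.u.) function is an element of
$$\mathcal V^{++}=\Big\{v: 0=v(s,0)\le v(s,c)\le v(s,1)\ \ \forall s,c;\ \ \sum_s v(s,1)=1\Big\}.$$
It evaluates lotteries by $U_v(\mathbf X)=\sum_{s,c}X(s,c)v(s,c)$. By Theorem 2 of [14], $\succsim$ satisfies A1–A5 exactly when it is *represented* by a nonempty closed convex set $\mathcal V\subseteq\mathcal V^{++}$, meaning that $\mathbf X\succsim\mathbf Y$ if and only if $U_v(\mathbf X)\ge U_v(\mathbf Y)$ for all $v\in\mathcal V$.

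Call $v_s=(v(s,1),\dots,v(s,m))$ the $s$th *row* of $v$, and put $v_E=\sum_{s\in E}v_s$. The first coordinate of $v_E$ is the probability $p_v(E)$. The function $v$ is a *probability/utility pair*, or simply a *pair*, if its rows are multiples of a single vector. The event $E$ is *potentially null* if $\min_{v\in\mathcal V}p_v(E)=0$. The instance of state-independence belonging to $E$ is:

A6($E$) (*Transfer from $E$*) Unless $E$ is potentially null, $E\mathbf X\succsim E\mathbf Y$ implies $F\mathbf X\succsim F\mathbf Y$ for all constant $\mathbf X,\mathbf Y$ and all events $F$.

Throughout, $\mathcal E$ denotes a nonempty family of nonempty events, and A6($\mathcal E$) asserts A6($E$) for each $E\in\mathcal E$. Monotonicity is the case $\mathcal E=\{S\}$, statewise independence is the case of all single states, and Nau's A6 is the case of all events. The dual form of the axiom uses the convex cone
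$$\Gamma_E(\mathcal V)=\{\lambda v_E:\lambda\ge0,\ v\in\mathcal V\}.$$

LEMMA 1. *The relation represented by $\mathcal V$ satisfies* A6($E$) *if and only if $E$ is potentially null or every row of every member of $\mathcal V$ lies in $\Gamma_E(\mathcal V)$.*

A nonempty closed convex set $\mathcal V\subseteq\mathcal V^{++}$ with this property for every $E\in\mathcal E$ will be called *admissible*.

DEFINITIONS. (i) A *basis* is a finite list of preferences between lotteries with rational entries. (ii) It is *coherent* if some relation satisfying A1–A5 and A6($\mathcal E$) contains it. (iii) It *entails* $\mathbf X\succsim\mathbf Y$ if every such relation contains that preference.

The s.d.e.u. functions that agree with a basis form a rational polytope $\mathcal P\subseteq\mathcal V^{++}$. Conversely, every affine function on $\mathcal V^{++}$ is a positive multiple of some $U_v(\mathbf X)-U_v(\mathbf Y)$, with rational lotteries if the function is rational. Indeed, $\mathbf H_1-\mathbf H_0$ supplies the constant term, and consequence 0 can be used to balance each row. Hence, specifying a basis amounts to specifying a rational polytope.

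THEOREM 1. *For every $\mathcal E$ and every basis, one can compute a decreasing sequence of rational polytopes whose intersection $\mathcal V^{\mathcal E}$ is the largest admissible subset of $\mathcal P$, or is empty if there is none. The basis is coherent if and only if $\mathcal V^{\mathcal E}\neq\emptyset$, and in that case $\mathcal V^{\mathcal E}$ represents the entailed preferences.*

The shape of $\mathcal V^{\mathcal E}$ will be studied through the utilities it leaves open for $d$ consequences of interest, where $1\le d<m$. Any further intermediate consequences are called *auxiliary*.

DEFINITIONS. (i) The *utility set* of a basis is
$$\{(U_v(\mathbf H_2),\dots,U_v(\mathbf H_{d+1})):v\in\mathcal V^{\mathcal E}\}.$$
(ii) An *effectively closed convex set* is a possibly empty intersection of $[0,1]^d$ with closed half-spaces whose integer coefficient vectors are listed by some program, which may run forever.

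The utility set determines, and is determined by, the entailed preferences among constant lotteries on consequences $0,\dots,d+1$. It is always effectively closed, by Theorem 1, because projection commutes with decreasing intersections of compact sets.

**3. When a probability/utility pair must exist.** Theorem 3 of [14] shows that, under A6, the extreme utilities of constant lotteries are attained by pairs. The first part of the next theorem turns that fact into a formula for the whole representing set. A set is *semialgebraic* here if it is defined by a Boolean combination of finitely many polynomial inequalities with rational coefficients.

THEOREM 2. (i) *Suppose that $S\in\mathcal E$, and let $\mathcal W$ be the convex hull of $\{v_S: v\in\mathcal P\text{ is a pair}\}$. Then*
$$\mathcal V^{\mathcal E}=\{v\in\mathcal P:\text{ each row of }v\text{ is a nonnegative multiple of a point of }\mathcal W\}.$$
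*In particular, $\mathcal V^{\mathcal E}$ is semialgebraic, and coherence and entailment between rational lotteries are decidable.*

(ii) *As the numbers of states and auxiliary consequences vary, the utility sets of bases with $S\in\mathcal E$ are exactly the compact convex semialgebraic subsets of $[0,1]^d$.*

Thus, under Nau's A6, an s.d.e.u. function that agrees with the basis survives precisely when each of its conditional utilities is a mixture of the utilities of agreeing pairs. With only two states, a fixed-point argument produces a pair without monotonicity.

THEOREM 3. *If $n=2$, then for every $\mathcal E$ each admissible set contains a pair. Hence, a basis on two states is coherent if and only if some pair agrees with it, and its coherence is decidable.*

**4. Proper events vs. the sure event: an example.** Take three states and three intermediate consequences, to be called prizes 1, 2 and 3, whose utilities add up to 1 in each state. An s.d.e.u. function is then a nonnegative matrix $M$, with states as rows and prizes as columns, and its row sums are the probabilities of the states. Let $\mathcal V$ be the convex hull of
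$$\frac15\begin{pmatrix}2&1&0\\1&0&0\\1&0&0\end{pmatrix},\qquad
\frac15\begin{pmatrix}2&0&0\\1&1&0\\1&0&0\end{pmatrix},\qquad
\frac15\begin{pmatrix}2&0&0\\1&0&0\\1&0&1\end{pmatrix}$$
and the six matrices obtained from these by shifting the row and column indices simultaneously modulo 3. Every state has probability at least $1/5$.

Each of the nine matrices is a pair that has been perturbed in one state. For each prize $j$ and state $t$, one of them gives utility 1 to $j$, and 0 to the other prizes, in both states other than $t$. Every nonempty event $E\ne S$ omits some state $t$, so the conditional utilities given $E$ fill the whole simplex. By Lemma 1, A6($E$) holds for every $E\neq S$.

Nevertheless, $\mathcal V$ contains no pair. Each of its members has at least two nonzero columns and satisfies
$$M(j,j)\ge2M(j+1,j),\qquad M(j+2,j)\ge M(j+1,j)\qquad(j\bmod 3).\tag{4.1}$$
Suppose that $M(s,j)=p(s)u(j)$, and choose $j$ so that $u(j)$ and $u(j+1)$ are both positive. The second inequality for column $j$ gives $p(j+2)\ge p(j+1)$. The first inequality for column $j+1$ gives $p(j+1)\ge2p(j+2)$. These are incompatible, since $p$ is positive.

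The failure of monotonicity can be seen directly. A chance of $4/5$ of the best consequence is preferred to any one prize unconditionally, but not conditionally on any nonempty proper event.

**5. Universality with three or more states.** In the example, the axiom is met by exhibiting a utility in all states but one, at the cost of introducing another utility in the remaining state. The new utility must be exhibited in its turn. This chain of obligations can be made to perform an arbitrary computation, so that the bound given by Theorem 1 is attained.

THEOREM 4. *Let $n\ge3$ and $S\notin\mathcal E$. Then, with auxiliary consequences allowed, the utility sets of bases are exactly the effectively closed convex subsets of $[0,1]^d$. From a program describing such a set $\mathcal K$, one can compute a basis with utility set $\mathcal K$ such that:*

(i) *the number of consequences depends only on $n$, $\mathcal E$ and $d$;*

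(ii) *every state has probability at least $1/(n+4)$ throughout $\mathcal P$, and exactly $1/n$ if $\mathcal E$ consists of single states;*

(iii) *no pair agrees with the basis.*

Recall that a problem is $\Pi^0_1$-complete if it is many-one equivalent to deciding whether a program runs forever. It is $\Pi^0_2$-complete if it is many-one equivalent to deciding whether a program lists infinitely many numbers [18]. A real number is *left computably enumerable* if it is the limit of a computable nondecreasing sequence of rationals.

COROLLARY. *Fix $n\ge3$ and $\mathcal E$ with $S\notin\mathcal E$.*

(i) *For a suitable fixed set of consequences, coherence is $\Pi^0_1$-complete.*

(ii) *Entailment between rational lotteries is $\Pi^0_2$-complete. It remains so for one fixed coherent basis and constant lotteries on consequences $0,1,2,3$.*

(iii) *The lower utilities $\min_{v\in\mathcal V^{\mathcal E}}U_v(\mathbf H_2)$ of coherent bases are exactly the left computably enumerable numbers in $[0,1]$.*

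For instance, under the textbook axiom, with three states known to be equally likely, finitely many comparisons can make the lower utility of a consequence equal to Chaitin's halting probability [5]. Part (ii) also excludes any calculus of finite, mechanically checkable proofs that derives exactly the entailed preferences, since a $\Pi^0_2$-complete set cannot be enumerated.

The computation underlying Theorem 4 is supplied by the following lemma. For $\omega\in[0,1]^N$, let $x(\omega)$ denote its first $d$ coordinates.

LEMMA 2. *For each $d$ there is an $N$ with the following property. From a program describing an effectively closed convex set $\mathcal K\subseteq[0,1]^d$, one can compute a rational polytope $\Omega\subseteq[0,1]^N$ and rational affine maps $L_1,L_2$ of $[0,1]^N$ into itself, both preserving $x$, such that*
$$\mathcal G=\{\omega\in\Omega:\text{ every composition of }L_1\text{ and }L_2\text{ maps }\omega\text{ into }\Omega\}$$
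*satisfies $x(\mathcal G)=\mathcal K$.*

The basis is arranged so that exhibiting a utility which encodes $\omega$ forces the appearance of utilities which encode $L_1\omega$ and $L_2\omega$. The obstacle is that an invalid $\omega$ might be concealed in a mixture with valid ones. When $\mathcal E$ contains an event with at least two states, this is prevented by attaching labels to the utilities and tying different labels to different odds among the states, as in (4.1).

**6. The robustness of strong state-independence.** Nau's stronger axiom behaves differently when instances are removed. Call a positive multiple of $\mathbf X-\mathbf Y$ a *direction*, and a *preferred* direction if $\mathbf X\succsim\mathbf Y$. For a direction $\mathbf B$, let $E\mathbf B$ equal $\mathbf B$ on $E$ and zero elsewhere. In the form given in Section 5 of [14], the instance of A6\* belonging to $E$ reads:

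A6\*($E$) (*Strong transfer from $E$*) Let $E$ have probability at least $p>0$, and $F$ probability at most $q$, throughout $\mathcal V$, where $0<q\le1$. If $\mathbf B$ is a constant direction and both $\mathbf B'$ and $\mathbf B'+E\mathbf B$ are preferred, then $\mathbf B'+(p/q)F\mathbf B$ is preferred.

THEOREM 5. *If $\succsim$ satisfies* A1–A5*, and satisfies* A6\*($E$) *for one event $E$ that is not potentially null, then its representing set is the convex hull of a set of pairs.*

The representation in Theorem 4 of [14] therefore needs strong transfer from only one such event, which may be a single state.

**7. Discussion.** For complete preferences, any nonvacuous instance of A6 implies all the others, and the choice between monotonicity and statewise independence is a matter of exposition. For incomplete preferences on three or more states, that choice determines whether a finite elicitation can be analyzed by an algorithm. Monotonicity alone makes the analysis decidable, and all the other instances together do not.

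This bears on the principle of indirect reasoning discussed in [14], under which a preference is affirmed when its opposite would be incoherent. With monotonicity, Theorem 2 makes the required coherence test effective. Without it, and with at least three states, the Corollary shows that no general test exists.

The auxiliary consequences in Theorem 4 index the coefficients of polynomials derived from a universal Diophantine equation. Their number is fixed but very large, and no attempt has been made to minimize it. Three states are the fewest for which coherence can be undecidable, by Theorem 3. That theorem makes no claim about entailment on two states.

## APPENDIX

PROOF OF LEMMA 1. Suppose that $E$ is not potentially null. Then $\Gamma_E(\mathcal V)$ is the cone over the compact convex set $\{v_E/p_v(E):v\in\mathcal V\}$, so it is closed. For constant $\mathbf X,\mathbf Y$, put $b_c=X(s,c)-Y(s,c)$ for $c\ge1$. Every $b\in\mathbb R^m$ arises in this way up to a positive factor, and $F\mathbf X\succsim F\mathbf Y$ means that $b\cdot v_F\ge0$ on $\mathcal V$. Thus, A6($E$) says that every linear functional that is nonnegative on $\Gamma_E(\mathcal V)$ is nonnegative on all rows. The separating hyperplane theorem completes the proof. $\square$

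One consequence will be used repeatedly. Suppose that A6($E$) holds and $E$ is not potentially null. Call a nonzero vector on an extreme ray of $\Gamma_E(\mathcal V)$ an *extreme vector*. Since the cone has a compact base, each of its elements is a finite sum of extreme vectors. Since $v_E$ is a sum of rows that lie in the cone,
$$v\in\mathcal V\text{ and }v_E\text{ extreme}\quad\Longrightarrow\quad v_s\text{ is a multiple of }v_E\text{ for all }s\in E.\tag{A.1}$$

PROOF OF THEOREM 1. Put $\mathcal P_0=\mathcal P$. Let $\mathcal P_{j+1}$ consist of those $v\in\mathcal P_j$ whose rows lie in $\Gamma_E(\mathcal P_j)$ for every $E\in\mathcal E$ that has positive probability throughout $\mathcal P_j$. These cones are finitely generated, so each $\mathcal P_j$ is a computable rational polytope. By Lemma 1 and induction, every admissible subset of $\mathcal P$ lies in every $\mathcal P_j$.

Suppose that $\mathcal V^{\mathcal E}=\bigcap_j\mathcal P_j$ is nonempty and that $E\in\mathcal E$ has positive probability throughout it. By compactness, there is an $\eta>0$ such that $p_v(E)\ge\eta$ on $\mathcal P_j$ for all large $j$. Any row of a member of $\mathcal V^{\mathcal E}$ therefore equals $\lambda_jv^j_E$, with $v^j\in\mathcal P_j$ and $0\le\lambda_j\le1/\eta$, for all large $j$. Passing to a convergent subsequence places the row in $\Gamma_E(\mathcal V^{\mathcal E})$. Hence, $\mathcal V^{\mathcal E}$ is admissible.

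The remaining claims hold because a relation contains the basis exactly when its representing set lies in $\mathcal P$. $\square$

PROOF OF THEOREM 2. (i) Let $\mathcal V'$ be the displayed set. If $\mathcal V\subseteq\mathcal P$ is admissible, then (A.1) with $E=S$ shows that every extreme ray of $\Gamma_S(\mathcal V)$ is spanned by $v_S$ for some pair $v\in\mathcal V$. So $\Gamma_S(\mathcal V)$ lies in the cone over $\mathcal W$, and $\mathcal V\subseteq\mathcal V'$.

Conversely, $\mathcal V'$ is compact and convex and contains every pair in $\mathcal P$. For a pair, $v_E=p_v(E)v_S$. If $E$ has positive probability throughout $\mathcal V'$, it follows that $\Gamma_E(\mathcal V')\supseteq\mathcal W$. Thus, $\mathcal V'$ is admissible whenever it is nonempty.

By Carathéodory's theorem, membership in $\mathcal V'$ is expressed by a first-order formula over the real field with rational coefficients. Effective quantifier elimination (the Tarski–Seidenberg theorem; see [4]) gives semialgebraicity and decidability.

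(ii) One inclusion follows from (i). The other uses the reduction of polynomial equations to elementary products, as in Mnëv's universality theorem [13]. Let $\mathcal K\subseteq[0,1]^d$ be compact, convex and semialgebraic. Over any real closed field, a closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities ([4], Theorem 2.7.2). Hence, $\mathcal K=\bigcup_a\bigcap_b\{f_{ab}\ge0\}$, where the $f_{ab}$ have real algebraic coefficients. So $\mathcal K$ is the projection of the solutions of
$$\prod_a\sum_b\big(f_{ab}(x)-z_{ab}^2\big)^2=0,$$
with $x\in[0,1]^d$ and $z$ in a sufficiently large rational box.

Replace each algebraic coefficient by a variable, determined by its minimal polynomial and an isolating rational interval. Rescale the variables other than $x$ to $[0,1]$, and introduce a variable for each monomial. Then $\mathcal K$ is the projection onto the first $d$ coordinates of a set $Z\subseteq[0,1]^k$ defined by rational linear constraints and equations $u_h=u_iu_j$.

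Take $k+1$ states and $k$ intermediate consequences, and write $u_i(v)=U_v(\mathbf H_{i+1})$. Define $\mathcal P$ by the linear constraints on $u(v)$, the equations $k\,v(i,1)=u_i(v)$ for $i\le k$, and one equation $k\,v(i,j+1)=u_h(v)$ for each product equation. The utility vectors of the pairs in $\mathcal P$ are exactly the points of $Z$. By (i), the utility set is the convex hull of $\mathcal K$, which is $\mathcal K$. $\square$

PROOF OF THEOREM 3. Let $\mathcal V$ be admissible. If $S\in\mathcal E$, then (A.1) supplies a pair. Otherwise, assume without loss of generality that $\{1\}\in\mathcal E$. A member of $\mathcal V$ that gives probability zero to a state has only one nonzero row and is a pair, so assume that there is no such member.

On the compact convex set $J=\{v_1/v(1,1):v\in\mathcal V\}$, define
$$\Psi(u)=\{v_2/v(2,1):v\in\mathcal V,\ v_1=v(1,1)u\}.$$
By Lemma 1, $\Psi(u)\subseteq J$. Each value is nonempty, and it is convex because it is a linear-fractional image of a convex set. The graph is a continuous image of $\mathcal V$, so it is closed. Kakutani's theorem gives $u\in\Psi(u)$, and the corresponding $v$ is a pair.

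Conversely, a single pair forms an admissible set. The existence of a pair in $\mathcal P$ is decidable by quantifier elimination. $\square$

PROOF OF LEMMA 2. Put $x_0=1$, and identify an integer vector $h$ with the half-space $\sum_{c=0}^dh_cx_c\ge0$. The Davis–Putnam–Robinson–Matiyasevich theorem [12] states that every computably enumerable set of tuples of natural numbers is a projection of the set of natural-number zeros of an integer polynomial. There is therefore a polynomial $D$, depending only on $d$, such that for $a,b\in\mathbb N^{d+1}$, program $e$ lists $a-b$ if and only if $D(e,a,b,l)=0$ for some tuple $l$ of natural numbers.

Fix a program $e$ describing $\mathcal K$. In the variables $z=(a,b,l)$, of which there are $r$, define
$$\varphi_x(z)=\kappa\Big[\sum_{c=0}^d(a_c-b_c)x_c+D(e,a,b,l)^2\sum_{c=0}^db_c\Big],$$
where $\kappa>0$. Let $x\in[0,1]^d$ and $z\in\mathbb N^r$. If $D\ne0$, then $D^2\ge1$ and $\varphi_x(z)\ge0$. The conditions $\varphi_x(z)\ge0$ at the zeros of $D$ are exactly the listed inequalities. Hence,
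$$x\in\mathcal K\quad\Longleftrightarrow\quad\varphi_x\ge0\text{ on }\mathbb N^r.\tag{A.2}$$

The degree of $\varphi_x$ has a bound independent of $e$ and $x$. Let $Q$ be the set of polynomials in $z$ that obey this bound and have all coefficients in $[-1,1]$. Define
$$(Tf)(z)=\rho f(z_1+1,z_2,\dots,z_r),\qquad (Rf)(z)=f(z_2,\dots,z_r,z_1).$$
Choose positive rationals $\kappa,\rho$ small enough that $\varphi_x\in Q$ for all $x\in[0,1]^d$ and $TQ\subseteq Q$. On the box $[0,1]^d\times Q\times Q$, put
$$L_1(x,f,g)=(x,Tf,Rf),\qquad L_2(x,f,g)=(x,g,\varphi_x),\qquad\Omega=\{(x,f,g):f(0)\ge0\}.$$

If $x\in\mathcal K$, the triples $(x,f,g)$ with $f,g\ge0$ on $\mathbb N^r$ form a nonempty subset of $\Omega$ that both maps preserve. Hence, $x\in x(\mathcal G)$.

Conversely, let $(x,f,g)\in\mathcal G$. The maps $L_2L_2$, $L_1$ and $L_2L_1$ replace the middle component by $\varphi_x$, $Tf$ and $Rf$, respectively. Words in $T$ and $R$ produce a positive multiple of every translate $\varphi_x(\cdot+z)$ with $z\in\mathbb N^r$. All of these must be nonnegative at 0, so $x\in\mathcal K$ by (A.2).

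Finally, rescale the coefficient coordinates from $[-1,1]$ to $[0,1]$. $\square$

PROOF OF THEOREM 4. Utility sets are effectively closed by Theorem 1. For the converse, take $\Omega,L_1,L_2,\mathcal G$ from Lemma 2. The set $\mathcal G$ is compact and convex and is mapped into itself by $L_1$ and $L_2$. Its definition also gives two closure properties:

(G1) Every subset of $\Omega$ that is mapped into itself by both maps lies in $\mathcal G$.

(G2) If $\omega\in\Omega$ and $L_1\omega,L_2\omega\in\mathcal G$, then $\omega\in\mathcal G$.

In each of two cases, a polytope $\mathcal P$ will be constructed. It will be shown that some admissible subset realizes all of $\mathcal K$ when $\mathcal K\ne\emptyset$, and that no admissible subset realizes a point outside $\mathcal K$.

*Case I: $\mathcal E$ consists of single states.* Assume that $\{1\}\in\mathcal E$, and use $N+n$ intermediate consequences. Let $\mathcal P$ consist of the functions with rows $v_s=\frac1n(1,\omega_s,\tau_s)$, where $\omega_s\in\Omega$ and $\tau_s$ is a probability vector on $S$, subject to
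$$x(\omega_1)=\dots=x(\omega_n),\qquad\sum_s\tau_s(s)\ge n-1,\tag{A.3}$$
$$\|\omega_2-L_1\omega_1\|_\infty\le\tau_1(1),\qquad\|\omega_3-L_2\omega_1\|_\infty\le\tau_1(1).\tag{A.4}$$
The utilities of consequences $2,\dots,d+1$ are given by the common value of $x$. A pair would have $\sum_s\tau_s(s)=1<n-1$, so $\mathcal P$ contains none.

Suppose that $\mathcal K\ne\emptyset$, and consider the members of $\mathcal P$ with every $\omega_s\in\mathcal G$. Any $(\omega,\tau)$ with $\omega\in\mathcal G$ can be placed in any given state $t$ of such a member. To do so, let $\tau_s$ be the point mass at $s$ for each $s\ne t$. If $t\ne1$, then (A.4) is vacuous, and all $\omega_s$ may equal $\omega$. If $t=1$, take $\omega_2=L_1\omega$, $\omega_3=L_2\omega$, and the other $\omega_s$ equal to $\omega$. By Lemma 1, these members form an admissible set, and it realizes all of $\mathcal K$.

Now let $\mathcal V\subseteq\mathcal P$ be any admissible set, and let $x$ be a value that it realizes. Consider the compact set of all $(\omega,\tau)$ with $x(\omega)=x$ that occur as rows of members of $\mathcal V$. Since all states have probability $1/n$, Lemma 1 shows that each is the *first* row of some member. The other rows of that member belong to the same set, and (A.3) gives
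$$\sum_{s\ge2}\tau_s(1)\le\sum_{s\ge2}\big(1-\tau_s(s)\big)\le\tau_1(1).\tag{A.5}$$
The least value $\mu$ of $\tau(1)$ on the set therefore satisfies $(n-1)\mu\le\mu$, so $\mu=0$. By (A.4) and (A.5), the points $\omega$ that occur with $\tau(1)=0$ form a nonempty set preserved by $L_1$ and $L_2$. They lie in $\mathcal G$ by (G1), so $x\in\mathcal K$.

*Case II: some $E\in\mathcal E$ has at least two states.* Since $E\neq S$, assume that $1\in E$ and $n\notin E$. Introduce four *plain labels* $\alpha_1,\alpha_2,\beta_1,\beta_2$, and two further labels $t^+,t^-$ for each $t\in E$. Each plain label forms a *class* by itself, and each set $\{t^+,t^-\}$ forms a class.

Let $\mathbf 1$ be the all-ones vector in $\mathbb R^S$ and $\delta_s$ the unit vectors. Assign the four numbers $\gamma_i=0,\frac14,\frac12,\frac34$ to the plain labels, and define weights by
$$q^i=\mathbf 1+\gamma_i\delta_1\quad(i\text{ plain}),\qquad q^{t^-}=\mathbf 1+\delta_t,\qquad q^{t^+}=\mathbf 1+\delta_t+\delta_n.$$

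Each label receives its own block of $N+1$ auxiliary consequences. Let $[i,\omega]\in\mathbb R^m$ be the vector that equals 1 at consequence 1, equals $x(\omega)$ at consequences $2,\dots,d+1$, equals $(1,\omega)$ on block $i$, and vanishes on the other blocks. It is affine in $\omega$. A nonnegative combination of such vectors is uniquely a sum $\sum_i\mu_i[i,\omega_i]$ over distinct labels with $\mu_i>0$. Those labels are said to *occur* in it, with *mass* $\mu_i$, *content* $\omega_i$ and *$i$-part* $\mu_i[i,\omega_i]$.

For a label $i$, a state $t$, and a point $\omega$ with $\omega,L_1\omega,L_2\omega\in\Omega$, define a *generator* $w(i,t,\omega)$ as follows. Its row $s$ is $q^i_s[i,\omega]$, except that row $t$ also receives the *extra term*
$$\begin{cases}
[t^+,\omega],& t\in E,\ i\ne t^+,\\
[t^-,\omega],& t\in E,\ i=t^+,\\
[\alpha_1,L_1\omega]+[\alpha_2,L_2\omega],& t\notin E,\ i\in\{\beta_1,\beta_2\}\cup\{s^+:s\in E\},\\
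[\beta_1,L_1\omega]+[\beta_2,L_2\omega],& t\notin E,\ i\in\{\alpha_1,\alpha_2\}\cup\{s^-:s\in E\}.
\end{cases}$$
Let $\mathcal P$ be the set of nonnegative combinations of generators that have total probability 1. Since the generators are affine in $\omega$, this is a computable rational polytope in $\mathcal V^{++}$. A generator has mass at least 1 in each row and at most $n+4$ in all, which gives (ii). All contents in its rows lie in $\Omega$.

Suppose that $\mathcal K\neq\emptyset$, and let $\mathcal V_0$ be the compact convex subset of $\mathcal P$ built from generators with $\omega\in\mathcal G$. Its rows are nonnegative combinations of vectors $[i,\omega]$ with $\omega\in\mathcal G$. For any nonempty $F\ne S$, choose $t\notin F$. The rows of $w(i,t,\omega)$ in $F$ sum to a positive multiple of $[i,\omega]$, so $\Gamma_F(\mathcal V_0)$ contains all these vectors. Thus, $\mathcal V_0$ satisfies A6($F$) for *every* $F\ne S$. All terms of a generator have the same value of $x$, so $\mathcal V_0$ realizes all of $\mathcal K$.

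Now let $\mathcal V\subseteq\mathcal P$ be any admissible set, and put $\Gamma=\Gamma_E(\mathcal V)$. It will be shown in four steps that every content of every vector in $\Gamma$ lies in $\mathcal G$.

An extreme vector $y$ of $\Gamma$ can be scaled so that $y=v_E$ for some $v\in\mathcal V$. After combining generators with the same $i$ and $t$, write
$$v=\sum_{i,t}\lambda_{i,t}\,w(i,t,\omega_{i,t}),\qquad\lambda_i=\sum_t\lambda_{i,t}.$$
By (A.1) and (ii), the rows of $v$ in $E$ are positive multiples of $y$. By Lemma 1, all rows of $v$ lie in $\Gamma$.

*Step 1: The labels occurring in an extreme vector belong to one class.* Within $E$, no extra term has a plain label, and extra terms labeled $t^\pm$ appear only in row $t$. A label that occurs in $y$ occurs in every row in $E$. Since $|E|\ge2$, it follows that $i$ occurs in $y$ if and only if $\lambda_i>0$.

For such a label, list its masses in the rows $s\in E$ and divide by the least of them, which is $\lambda_i$. Call the result its *profile*. The rows are proportional, so all labels occurring in $y$ have the same profile. The profile of a plain label $i$ is the restriction to $E$ of $\mathbf 1+\gamma_i\delta_1$, where $\gamma_i<1$. The profile of $t^\pm$ is the restriction of $\mathbf 1+\gamma\delta_t$ for some $\gamma\ge1$. Different classes therefore have different profiles, which proves the claim.

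In particular, if $i$ is plain, the $i$-part of any vector in $\Gamma$ is a sum of extreme vectors with label $i$, and so lies in $\Gamma$.

*Step 2: Contents of plain labels lie in $\mathcal G$.* Let
$$Z=\{\omega\in\Omega:[i,\omega]\in\Gamma\text{ for some plain }i\}.$$
Suppose that the extreme vector $y$ is a multiple of $[i,\omega]$ with $i$ plain. Only the coefficients $\lambda_{i,t}$ with $t\notin E$ can be positive, since $\lambda_{i,t}>0$ with $t\in E$ would make $t^+$ occur in $y$.

For each positive coefficient, row $t$ of $v$ has two plain labels different from $i$, with contents exactly $L_1\omega_{i,t}$ and $L_2\omega_{i,t}$. These points lie in $Z$ by Step 1. Since $\omega$ is an average of the $\omega_{i,t}$, both $L_1\omega$ and $L_2\omega$ lie in $\operatorname{conv}Z$.

By Step 1, every point of $Z$ is an average of contents of extreme vectors of this kind. Hence, both maps preserve $\operatorname{conv}Z$, and (G1) gives $Z\subseteq\mathcal G$.

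*Step 3: The remaining extreme vectors.* Suppose that the labels of $y$ lie in $\{t^+,t^-\}$, and abbreviate these labels to $+$ and $-$. The only coefficients that can be positive are $\lambda_{\pm,t}$ and the $\lambda_{\pm,s}$ with $s\notin E$, since any other would bring another class into $y$.

For $s\notin E$, the extra terms of $w(+,s,\cdot)$ and $w(-,s,\cdot)$ use four different plain labels. Step 2 applied to row $s$, followed by (G2), therefore gives
$$\omega_{\pm,s}\in\mathcal G\qquad\text{whenever }s\notin E\text{ and }\lambda_{\pm,s}>0.$$

Let $\omega^\pm$ be the content of $\pm$ in $y$, when that label occurs. A row in $E\setminus\{t\}$ shows that $\omega^\pm=\sum_s\lambda_{\pm,s}\omega_{\pm,s}/\lambda_\pm$. The $\pm$-part of row $t$ is then
$$2\lambda_\pm[\pm,\omega^\pm]+\lambda_{\mp,t}[\pm,\omega_{\mp,t}].\tag{A.6}$$
Its content must also be $\omega^\pm$, so $\omega_{\mp,t}=\omega^\pm$ whenever $\lambda_{\mp,t}>0$. Consequently, each occurring label satisfies
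$$\omega^\pm=\theta^\pm\omega^\mp+(1-\theta^\pm)\xi^\pm,\qquad\theta^\pm=\lambda_{\pm,t}/\lambda_\pm,\quad\xi^\pm\in\mathcal G,\tag{A.7}$$
where terms with coefficient zero are omitted.

If only one label occurs, its $\theta$ is zero and its content is in $\mathcal G$. If both occur and $\theta^+\theta^-<1$, then (A.7) gives
$$\omega^+=\frac{(1-\theta^+)\xi^++\theta^+(1-\theta^-)\xi^-}{1-\theta^+\theta^-}\in\mathcal G,$$
and likewise $\omega^-\in\mathcal G$.

There remains the case $\theta^+=\theta^-=1$, in which $y$ will be called *balanced*. Here $\omega^+$ and $\omega^-$ equal a common point $\omega$. By (A.6), the two profiles have entries $2+\lambda_-/\lambda_+$ and $2+\lambda_+/\lambda_-$ at $t$, so $\lambda_+=\lambda_-$. Thus, $y$ is a multiple of $[+,\omega]+[-,\omega]$, whereas row $n$ of $v$ is a positive multiple of $2[+,\omega]+[-,\omega]$. So $\omega$ belongs to
$$Z'=\{\omega\in\Omega:2[t^+,\omega]+[t^-,\omega]\in\Gamma\text{ for some }t\in E\}.$$

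*Step 4: $Z'\subseteq\mathcal G$.* Let $\omega\in Z'$, and write $2[+,\omega]+[-,\omega]$ as a sum of extreme vectors. The balanced summands contribute the same mass $\mu$ to each of the two labels, so $\mu\le1$. The other summands have their contents in $\mathcal G$. Comparing $+$-parts yields
$$\omega=\tfrac\mu2\,\bar\omega+\big(1-\tfrac\mu2\big)\xi,\qquad\bar\omega\in\operatorname{conv}Z',\quad\xi\in\mathcal G.$$
In particular, $\mathcal G$ is nonempty. The distance to $\mathcal G$ is a convex function, so
$$\operatorname{dist}(\omega,\mathcal G)\le\tfrac12\sup_{\omega'\in Z'}\operatorname{dist}(\omega',\mathcal G).$$
The supremum is finite, and hence it is zero. Since $\mathcal G$ is closed, $Z'\subseteq\mathcal G$.

All extreme vectors, and therefore all vectors in $\Gamma$, thus have their contents in $\mathcal G$. For $v\in\mathcal V$, the vector $v_S$ lies in $\Gamma$ and has total mass 1. Its coordinates at consequences $2,\dots,d+1$ form an average of points of $x(\mathcal G)=\mathcal K$, as required.

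Finally, suppose that $v\in\mathcal P$ were a pair, and apply Steps 1–3 to $\mathcal V=\{v\}$ and $y=v_E$. Either some $\lambda_{i,s}$ with $s\notin E$ is positive, and row $s$ has a label absent from $y$, or $y$ is balanced, and row $n$ is not proportional to $y$. Neither is possible for a pair. This proves (iii). In both cases, (i) is evident from the construction. $\square$

PROOF OF THE COROLLARY. Let $\mathcal P_j$ be the polytopes of Theorem 1. By compactness, a basis is coherent if and only if every $\mathcal P_j$ is nonempty. It entails $\mathbf X\succsim\mathbf Y$ if and only if, for each $k\ge1$, there is a $j$ such that $U_v(\mathbf X)-U_v(\mathbf Y)>-1/k$ throughout $\mathcal P_j$. So the two problems lie in $\Pi^0_1$ and $\Pi^0_2$, respectively.

(i) Given a program, list the inequality $-1\ge0$ if it halts, and list nothing otherwise. With $d=1$, the basis supplied by Theorem 4 is coherent exactly when the program runs forever.

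(ii) Take $d=2$, $a_e=2^{-e}$ and $\ell_e(x)=x_2-2a_ex_1+a_e^2$. Define $\mathcal K$ by listing
$$\ell_e(x)\ge-2^{-k-2}a_e^2$$
whenever program $e$ is found to list at least $k$ distinct numbers, $k\ge0$. This set contains the arc $x_2=x_1^2$, so the corresponding basis is coherent.

If program $e$ lists infinitely many numbers, then $\ell_e\ge0$ on $\mathcal K$. If it lists exactly $k$, put $\eta=2^{-k-2}a_e^2$ and $x=(a_e,a_e^2-\eta)$. For $j\ne e$,
$$\ell_j(x)=(a_e-a_j)^2-\eta\ge a_e^2/4-\eta\ge0,$$
while $\ell_e(x)=-\eta$. So $x\in\mathcal K$ and $\ell_e(x)<0$. The inequality $\ell_e\ge0$ expresses a preference between rational constant lotteries on consequences $0,1,2,3$. That preference is entailed exactly when program $e$ lists infinitely many numbers.

(iii) The lower utility is the limit of the nondecreasing rationals $\min_{v\in\mathcal P_j}U_v(\mathbf H_2)$. Conversely, if $u\in[0,1]$ is left computably enumerable, then $[u,1]$ is effectively closed, and Theorem 4 applies. $\square$

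PROOF OF THEOREM 5. Let $v^\circ$ be an exposed point of the representing set $\mathcal V$, so that some affine function $h$ is nonnegative on $\mathcal V$ and vanishes there only at $v^\circ$. Let $\mathbf B$ be a constant direction with $U_{v^\circ}(E\mathbf B)=0$, and let $\varepsilon>0$. By compactness, there is an $M\ge0$ such that
$$\varepsilon+Mh(v)\ge|U_v(E\mathbf B)|\qquad\text{for all }v\in\mathcal V.$$
The left side equals $U_v(\mathbf B')$ for some direction $\mathbf B'$. Hence, $\mathbf B'$ and $\mathbf B'\pm E\mathbf B$ are preferred.

Apply A6\*($E$) with $F=\{s\}$ and $q=1$, and evaluate at $v^\circ$. This gives $p\,|U_{v^\circ}(\{s\}\mathbf B)|\le\varepsilon$, where $p>0$ is the lower probability of $E$. As $\varepsilon$ is arbitrary, every linear functional that annihilates $v^\circ_E$ annihilates every row of $v^\circ$. So $v^\circ$ is a pair.

By Straszewicz's theorem ([16], Theorem 18.6), every extreme point of $\mathcal V$ is a limit of exposed points. The pairs form a closed set, so every extreme point is a pair, and $\mathcal V$ is their convex hull. $\square$
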